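\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\W}{\boldsymbol{W}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pv}{\mathrm{pv}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\NCR}{N_{\mathrm{CR}}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\papertitle}{The Worst-Case Cost of Block Designs in the
Cochran--Mantel--Haenszel Test}

\title{\papertitle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many more subjects a block design can require than complete randomization when the
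experiment is analyzed by the exact Cochran--Mantel--Haenszel test. The treatment effect is fixed,
at least one error probability tends to zero, and nothing is assumed about how the blocks were
formed. We show that for blocks of size $m$ the worst-case ratio of sample sizes is exactly
$m/\log_2\binom{m}{m/2}$, which is $2$ for pairs and about $1.547$ for blocks of four. Thus every
random bit used by the design is worth at least one completely randomized subject. The result
follows from finite-sample bounds on the $p$-value and the power, which rest on a sharp entropy
inequality for random subsets of fixed size. When the odds ratio is common and the blocks satisfy a
balance condition, the same factor holds against a broad class of other designs, analyzed by any
exact test. Growing blocks are then optimal, whereas pairwise matching is optimal only if the
logarithm of the level is negligible beside that of the type II error.
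\end{abstract}

\section{Background}\label{sec:intro}

An experimenter has $N$ \emph{subjects}, whose \emph{covariates} are recorded in advance, and must
divide them equally between two \emph{arms}, treatment and control. Each subject then yields a
binary \emph{outcome}, and the aim is to test whether treatment raises the chance of a positive
outcome. The division is called an \emph{allocation} and its distribution is called the
\emph{design}.

The balanced complete randomization design (BCRD) ignores the covariates and gives all equal
divisions the same probability. A \emph{block design} first groups the subjects into blocks of an
even size $m$ and then runs BCRD separately in each. The case $m=2$ is pairwise matching (PM). The
standard analysis of a block design is the \citet{Cochran1954}--\citet{Mantel1959} test (CMHT). Its
exact version is Fisher's test under BCRD and McNemar's exact test under PM.

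\citet{Azriel2025} proposed choosing the design to maximize the power of the CMHT. They showed that
under local alternatives every block design satisfying a balance condition is asymptotically
optimal. Small blocks carry a penalty in their analysis, but it disappears in the limit, and they
recommend PM. \citet{Azriel2026} extend the local analysis to general balanced designs. Two premises
lie behind this advice: the blocks collect subjects of similar risk, and the effect is small. The
experimenter can verify neither when the design is chosen. We therefore ask: \emph{what is the most
that blocking can cost when both premises are dropped?}

For the variance of the difference in means the answer is classical. The covariance matrix of a block
design has largest eigenvalue $m/(m-1)$, and this bounds the loss relative to BCRD
\citep{Efron1971,Pashley2022,Harshaw2024}. The power of an exact test depends on more than this
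matrix. For example, a design with few allocations cannot produce small $p$-values
\citep{Krieger2020,Kallus2021}. In observational studies, \citet{Rosenbaum2024} uses Bahadur
efficiency to compare pairs with larger blocks. We know of no earlier sharp bound, valid for all
populations and all choices of blocks, on the loss of a randomization test at a fixed alternative.

We show that the number of allocations determines the worst case. A block design with $2^K$
allocations is asymptotically at least as good as BCRD on $K$ subjects, and in general no more can
be said. Section~\ref{sec:setup} gives the model, Section~\ref{sec:main} states the results,
Section~\ref{sec:numbers} evaluates them numerically and Section~\ref{sec:discussion} describes
their limits. All proofs are in the Supporting Information.

\section{Problem Setup}\label{sec:setup}

We use the model of \citet{Azriel2025}, writing $N$ for their $2n$ and $m$ for their $n_B$. Subject
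$i$ has an unknown pair of probabilities $p_i=(p_{T,i},p_{C,i})\in[0,1]^2$. The allocation is
$\W\in\{-1,+1\}^N$, with $+1$ for treatment. Given $\W$, the outcomes $Y_1,\ldots,Y_N$ are
independent, and
\[
Y_i\sim\text{Bernoulli}(p_{T,i})\ \text{ if } W_i=+1,\qquad
Y_i\sim\text{Bernoulli}(p_{C,i})\ \text{ if } W_i=-1 .
\]
The null hypothesis is that $p_{T,i}=p_{C,i}$ for all $i$, the common values in $[0,1]$ being
arbitrary.

A block design has $B=N/m$ blocks and is uniform on the allocations that treat half of each block.
There are $2^K$ of these, where
\begin{equation}\label{eq:K}
K:=c_mN,\qquad c_m:=\frac1m\log_2\binom{m}{m/2}.
\end{equation}
Let $\Sig$ be the covariance matrix of $\W$. The signed root of the CMHT statistic is
$\W^\top\Y/(\Y^\top\Sig\Y)^{1/2}$ \citep[Equation 3]{Azriel2025}. The denominator stays the same when
the allocation is redrawn with the outcomes held fixed. The exact one-sided $p$-value of the data
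$(\w,\y)$ is therefore
\[
\pv:=\Prob\big(\W'^\top\y\ge\w^\top\y\big),
\]
where $\W'$ is a new draw from the design. Throughout, the CMHT is the test that rejects when
$\pv\le\alpha$. It has level $\alpha$ for every $N$.

By a \emph{table} we mean a pair $t=(t_T,t_C)\in[0,1]^2$ of response rates in the two arms. We write
$\hat t_b$ for the observed table of block $b$, and $\hat t:=B^{-1}\sum_b\hat t_b$ for the
\emph{collapsed table}, which ignores the blocks.

For the asymptotic statements, a \emph{population} provides $p_1,\ldots,p_N$ for every even $N$. We
assume that these lie in $\Omega:=[\epsilon,1-\epsilon]^2$ for some $\epsilon>0$, and that their
empirical distribution $F_N$ converges weakly to a law $F$ whose mean $\bar p$ has
$\bar p_T>\bar p_C$. A \emph{procedure} specifies a design, and a test of each level, for every $N$
in an increasing sequence of \emph{admissible} even sizes whose successive ratios tend to one. For
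$\alpha,\beta\in(0,1/2)$, its \emph{sample size} is the least admissible $N$ at which the level
$\alpha$ test has type II error at most $\beta$.

We denote the sample size of BCRD with Fisher's test by $\NCR=\NCR(\alpha,\beta)$, and that of a
block design with the CMHT by $N_m=N_m(\alpha,\beta)$. The latter depends on which subjects share a
block, and this may be decided in any way for each $N$. We write $m=\infty$ when the block size tends
to infinity with $N$, and we put $c_\infty:=\lim_m c_m=1$.

\section{Main result}\label{sec:main}

We compare sample sizes as $\alpha\beta\to0$. This includes the three classical comparisons at a
fixed alternative: Bahadur's ($\alpha\to0$ with $\beta$ fixed), that of Hodges and Lehmann
($\beta\to0$ with $\alpha$ fixed) and Chernoff's ($\alpha=\beta\to0$); see \citet{Nikitin1995}.

\begin{theorem}\label{thm:main}
Consider the setting of Section~\ref{sec:setup}.
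\begin{enumerate}[(i)]
\item For every population and every choice of blocks of size $m$,
\[
\limsup_{\alpha\beta\to0}\ \frac{N_m(\alpha,\beta)}{\NCR(\alpha,\beta)}\ \le\ \frac1{c_m}.
\]
\item The constant is best possible at every trade-off between the two errors. That is, for every
even $m$, every $\kappa\in[0,1]$ and every $\delta>0$, there are a population and a choice of blocks
such that
\[
\liminf\ \frac{N_m(\alpha,\beta)}{\NCR(\alpha,\beta)}\ \ge\ \frac{1}{(1+\delta)c_m}
\qquad\text{as }\alpha\beta\to0\text{ with }\frac{\log\alpha}{\log(\alpha\beta)}\to\kappa .
\]
When $\kappa>0$, all subjects of this population can be taken to be identical.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Blocking can do harm in two ways. It can enlarge the
$p$-value that goes with a given collapsed table, and badly chosen blocks can make an unconvincing
collapsed table more likely. The examples for part (ii) show that either one alone can cost the full
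factor $1/c_m$. Part (i) says that together they cost no more than that.

Both effects can be bounded for every $N$. Logarithms are natural unless marked otherwise. Let $H$
denote Shannon entropy, $D$ relative entropy, and $h(x):=-x\log x-(1-x)\log(1-x)$. For a table $t$,
let $P_t$ be the law of a pair $(W,Y)$ in which $W$ is a fair sign and $Y$ is Bernoulli with mean
$t_T$ or $t_C$ according as $W=+1$ or $-1$. The mutual information of this pair is
\[
I(t):=h\Big(\frac{t_T+t_C}2\Big)-\frac{h(t_T)+h(t_C)}2 ,
\]
and we set $I_+(t):=I(t)$ if $t_T>t_C$ and $I_+(t):=0$ otherwise. Let $P_F$ be the law of $(Z,W,Y)$
when $Z\sim F$ and $(W,Y)\sim P_Z$ given $Z$. Define
\[
J_F(t):=\inf\big\{D(Q\|P_F):\ Z\sim F\text{ and }(W,Y)\sim P_t\text{ under }Q\big\}.
\]
These are the exponents of complete randomization. Under BCRD, Fisher's $p$-value is
$e^{-NI_+(\hat t)+o(N)}$, and the chance that $\hat t$ falls near $t$ is about $e^{-NJ_F(t)}$. The
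next theorem says that a block design obeys the corresponding upper bounds with $K$ in place of $N$
and with no error term.

\begin{theorem}\label{thm:finite}
Consider any block design, with $K$ as in Equation~\ref{eq:K}.
\begin{enumerate}[(i)]
\item For every data set, $\pv\le\exp\{-KI_+(\hat t)\}$.
\item For all $p_1,\ldots,p_N\in[0,1]^2$ and all $\alpha\in(0,1)$, the type II error satisfies
\[
\Prob(\pv>\alpha)\le\exp\Big(-K\inf\big\{J_{F_N}(t):KI_+(t)\le\log(1/\alpha)\big\}\Big).
\]
\end{enumerate}
\end{theorem}

Part (i) is an equality when $\hat t=(1,0)$. It allows a stratified $p$-value to be bounded from the
collapsed table and the block size alone. The proof, in Appendix~\ref{app:finite}, combines the
conditioning argument of \citet{Csiszar1984} with the following inequality, which is the source of
the constant.

\begin{theorem}\label{thm:entropy}
Let $1\le r\le m-1$. Let $A$ be a random $r$-element subset of $\{1,\ldots,m\}$ with an arbitrary
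distribution, and put $\pi_i:=\Prob(i\in A)$. Then
\begin{equation}\label{eq:entropy}
H(A)\le c_{m,r}\sum_{i=1}^mh(\pi_i),\qquad c_{m,r}:=\frac{\log\binom mr}{m\,h(r/m)} .
\end{equation}
Equality holds when $A$ is uniform and when $A$ is deterministic.
\end{theorem}

Note that $c_{m,m/2}=c_m$. Since $\sum_i\pi_i=r$, Equation~\ref{eq:entropy} is equivalent to
\begin{equation}\label{eq:BL}
D\big(\text{law of }A\,\|\,\text{uniform}\big)\ \ge\
c_{m,r}\sum_{i=1}^mD\big(\text{Bernoulli}(\pi_i)\,\|\,\text{Bernoulli}(r/m)\big),
\end{equation}
an entropic Brascamp--Lieb inequality for sampling without replacement. It is known with the constant
$1/2$ \citep{Carlen2006,Barthe2011}. \citet{Bristiel2024} found the sharp constant for random
permutations, and their theorem gives Equation~\ref{eq:BL} with the constant $\log(m!)/(m\log m)$.
This is the best earlier constant that we know of. It falls short of one by about $1/\log m$, while
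$c_m$ falls short by about $(\log_2m)/(2m)$. Our proof, in Appendix~\ref{app:entropy}, begins by
revealing the elements of $A$ in random order, a device used by \citet{Radhakrishnan1997} for
permanents and by \citet{Chao2024} for set systems. The bound so obtained is not sufficient by
itself. The sharp constant appears when it is averaged with the bound for the complement of $A$.

We now restore the first premise of Section~\ref{sec:intro} and raise the benchmark. With
$v_i:=(p_{T,i}+p_{C,i})/2$ and block means $\bar v_b$, the \emph{balance condition} of
\citet{Azriel2025} is
\begin{equation}\label{eq:balance}
\frac1N\vv^\top\Sig\vv=\frac{m}{N(m-1)}\sum_{b=1}^B\sum_{i\in b}(v_i-\bar v_b)^2\longrightarrow0 .
\end{equation}
They note that it holds if the subjects are blocked in order of $v_i$ and $B\to\infty$.

Call a procedure a \emph{competitor} if the largest eigenvalue of $\E[\W\W^\top]$ is $o(N)$. This
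admits all block designs, independent fair coin flips, and rerandomization with a fixed acceptance
probability. A competitor may use any test of level $\alpha$, randomized or not. Both its design and
its test may be chosen with knowledge of the true $p_i$.

\begin{theorem}\label{thm:all}
In the setting of Section~\ref{sec:setup}, suppose that $\logit p_{T,i}-\logit p_{C,i}=2\theta>0$ for
all $i$ and $N$. Let $N_*$ be the sample size of any competitor. For block designs that satisfy
Equation~\ref{eq:balance}, the following hold as $\alpha\beta\to0$.
\begin{enumerate}[(i)]
\item $\limsup N_m/N_*\le1/c_m$. In particular, $\limsup N_\infty/N_*\le1$.
\item If $\log\alpha/\log\beta\to0$, then $\limsup N_m/N_*\le1$ for every $m$.
\item If $\log\alpha/\log\beta$ is bounded away from zero, then $\liminf N_m/N_\infty>1$ for every
finite $m$.
\end{enumerate}
\end{theorem}

The common odds ratio is the model used in the simulations of \citet{Azriel2025}. The constant in
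part (i) is sharp by the last sentence of Theorem~\ref{thm:main}. The proof is in
Appendix~\ref{app:all}. Its lower bound on $N_*$ adapts the sphere-packing argument of coding theory
\citep{Shannon1967,Blahut1974}, with allocations in the role of codewords. We collect the conclusions
in a remark.

\begin{remark}
At a fixed alternative, blocks of size $m$ multiply the asymptotic sample size by at most
$m/\log_2\binom m{m/2}$ relative to BCRD, however badly they are chosen. Under a common odds ratio,
sorted blocks are optimal among all competitors once both their number and their size tend to
infinity. The penalty on small blocks, which is of second order under local alternatives, is of first
order whenever $\log(1/\alpha)$ is at least a fixed fraction of $\log(1/\beta)$.
\end{remark}

\section{Numerical Illustrations}\label{sec:numbers}

\subsection{The Worst Case}

Table~\ref{tab:cost} compares the factor in Theorem~\ref{thm:main} with the classical variance
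factor, and with the factor that the same proof would give from the permutation inequality of
\citet{Bristiel2024}. All three agree for PM. For larger blocks the variance understates the worst
case, and the permutation inequality overstates it.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccccc}
Block size $m$ & 2 & 4 & 6 & 8 & 10 & 20 & 100\\ \hline
Variance factor $m/(m-1)$ & 2 & 1.333 & 1.200 & 1.143 & 1.111 & 1.053 & 1.010\\
Sharp factor $1/c_m$ & 2 & 1.547 & 1.388 & 1.305 & 1.254 & 1.143 & 1.038\\
$m\log m/\log(m!)$ & 2 & 1.745 & 1.634 & 1.569 & 1.524 & 1.415 & 1.266
\end{tabular}
\caption{Worst-case factors relative to BCRD.}\label{tab:cost}
\end{table}

\subsection{Moderate Effects}

Suppose a trial of $200$ subjects reports response rates of $70\%$ and $30\%$, so that
$I_+(\hat t)\approx0.0823$. Whatever the individual block tables were, Theorem~\ref{thm:finite} shows
that the exact $p$-value is below $2.7\times10^{-4}$ under PM, below $2.5\times10^{-5}$ with blocks
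of four and below $2.0\times10^{-6}$ with blocks of ten.

The populations that we use to approach the worst case have very large effects, and the loss at a
moderate effect can be much smaller. Take identical subjects with
$\logit p_T=-\logit p_C=0.7$, the effect size simulated by \citet{Azriel2025}. A pair is discordant
with probability $q=p_T^2+p_C^2$. By the law of large numbers and Stirling's formula,
$-N^{-1}\log\pv$ tends in probability to $\frac q2\{\log2-h(p_T^2/q)\}\approx0.0545$ under PM, and to
$I(p)\approx0.0577$ under BCRD. In Bahadur's comparison PM thus needs about $6\%$ more subjects.

\section{Discussion}\label{sec:discussion}

We determined the largest asymptotic price of blocking for the exact CMHT. It depends on the design
only through the number of random bits per subject. PM can double the sample size and can do no
worse, while blocks of twenty limit the increase to less than $15\%$. An experimenter who doubts the
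covariates, or who must reach a very small level, can weigh these guarantees against the better
balance of small blocks.

Our results concern the exact one-sided test. We do not analyze the chi-squared approximation, which
need not be accurate at very small levels. Theorem~\ref{thm:finite} holds for every $N$, but the
comparisons of sample sizes are asymptotic. Theorem~\ref{thm:all} does not cover response-adaptive
designs or unequal allocation ratios. Since Theorem~\ref{thm:entropy} holds for every $r$, it
supplies the inequality needed to study unequal ratios. The corresponding sharp inequality for three
or more arms is a natural next question.

\clearpage
\appendix
\begin{center}\Large Supporting Information for\\ ``\papertitle''\end{center}
\refstepcounter{section}

\noindent Each theorem is proved first and its lemmas follow. The proof of Theorem~\ref{thm:entropy}
is independent of the rest. Theorem~\ref{thm:finite} uses it, and Theorems~\ref{thm:main}
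and~\ref{thm:all} use the results of Appendix~\ref{app:finite}.

\subsection{Table Calculations}\label{app:tables}

Write $\tau(t):=(t_T-t_C)/2$, let $|\cdot|$ be the maximum norm on tables, and call $t$
\emph{diagonal} if $t_T=t_C$.

The function $I$ is continuous and nonnegative, and it vanishes on the diagonal. It is convex,
because mutual information is convex in the channel. It follows that $I_+$ is continuous and convex,
and is nondecreasing in $\tau(t)$ when $t_T+t_C$ is fixed. Moreover,
\begin{equation}\label{eq:Ibounds}
2\tau(t)^2\le I(t)\le2|\tau(t)| .
\end{equation}
The lower bound is Pinsker's inequality. For the upper bound, write $t$ as a mixture of a diagonal
table and one of $(1,0)$, $(0,1)$, the latter with weight $2|\tau(t)|$, and use convexity.

For tables $t$ and $p$ put $D(t\|p):=D(P_t\|P_p)$. This is convex in $t$, and $D(t\|p)\ge|t-p|^2$ by
Pinsker's inequality. On $[0,1]^2\times\Omega$ it is continuous and at most $\log(1/\epsilon)$. Both
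$\log P_p(w,y)$ and $D(t\|p)$ are $(1/\epsilon)$-Lipschitz in $p\in\Omega$. Expanding the definition,
\[
2D(t\|p)=-h(t_T)-h(t_C)-t_T\logit p_T-t_C\logit p_C-\log\{(1-p_T)(1-p_C)\}.
\]
Hence, if $\logit p_T-\logit p_C=2\theta$, then
\begin{equation}\label{eq:odds}
D(t\|p)-I(t)=-\theta\,\tau(t)+\big(\text{a function of $t_T+t_C$ and $p$}\big).
\end{equation}

The function $J_F$ is convex, since the constraints that define it are linear in $(Q,t)$. If $F$ is a
law on $\Omega$ with mean $\bar p$, then
\begin{equation}\label{eq:Jbounds}
|t-\bar p|^2\le D(t\|\bar p)\le J_F(t)\le\log(1/\epsilon).
\end{equation}
The middle inequality is data processing. The last follows by taking $Z$ independent of $(W,Y)$.

\subsection{Proof of Main Result}\label{app:main}

Put $L:=\log\{1/(\alpha\beta)\}$. We begin with two observations. First, for any design, the
likelihood ratio of the population against the null point $p_i\equiv(\frac12,\frac12)$ lies between
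$(2\epsilon)^N$ and $2^N$. A level $\alpha$ test with type II error at most $\beta$ therefore has
$\frac12\le2^N\alpha$ and $\beta\ge\frac12(2\epsilon)^N$. So every sample size $N$ satisfies
\begin{equation}\label{eq:crude}
L\le N\log(1/\epsilon)+\log4,
\end{equation}
and it tends to infinity with $L$.

Second, if a block design of size $N$ has type II error above $\beta$, then
Theorem~\ref{thm:finite}(ii) provides a table $t$ with
\begin{equation}\label{eq:fail}
KI_+(t)\le\log(1/\alpha)\qquad\text{and}\qquad KJ_{F_N}(t)\le\log(1/\beta).
\end{equation}
For fixed $\alpha$ and $\beta$ this is impossible when $N$ is large, by Equations~\ref{eq:Ibounds}
and~\ref{eq:Jbounds} and because $\tau(\bar p)>0$. Hence $N_m$ is finite. So is $\NCR$, since BCRD is
the design with one block.

\medskip\noindent\emph{Part (i).} Suppose that for some $\delta>0$, along a sequence with
$L\to\infty$, we have $c_mN_m\ge(1+2\delta)M$, where $M:=\NCR$. Let $N$ be the largest admissible size
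below $N_m$. Then $N/N_m\to1$, so the block design of size $N$ has $K\ge(1+\delta)M$ eventually. Its
type II error exceeds $\beta$, and we take $t$ as in Equation~\ref{eq:fail}. Along a subsequence,
$t\to t_0$ and $J_{F_N}(t)\to j$. By Lemma~\ref{lem:BCRD}(a), also $J_F(t)\to j$.

We claim that there is a relatively open set $U$ of tables, with $\inf_UJ_F\le j$, such that
eventually Fisher's test with $M$ subjects accepts whenever $\hat t\in U$.
\begin{itemize}
\item Suppose $\tau(t_0)\le0$. Take $U:=\{s:\tau(s)<0\}$. If $\hat t\in U$ then
$\pv\ge\frac12>\alpha$, because $\W'$ and $-\W'$ have the same law. For each $\eta\in(0,1)$ the table
$(1-\eta)t+\eta(0,1)$ eventually lies in $U$. Convexity gives $\inf_UJ_F\le j+\eta\log(1/\epsilon)$,
and $\eta$ is arbitrary.
\item Suppose $\tau(t_0)>0$. Take $U:=\{s:I(s)<(1+\delta/2)I(t_0)\}$. This set eventually contains
$t$, so $\inf_UJ_F\le j$. Fisher's $p$-value is at least the hypergeometric probability of the
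observed table. The bounds $e^{nh(k/n)}/(n+1)\le\binom nk\le e^{nh(k/n)}$ thus give
$\pv\ge(M+1)^{-2}e^{-MI(\hat t)}$. On $U$ this eventually exceeds $\alpha$, because
$\log(1/\alpha)\ge(1+\delta)M\{I(t_0)-o(1)\}$.
\end{itemize}

If $j>0$, Lemma~\ref{lem:BCRD}(b) shows that under BCRD with $M$ subjects
$\Prob(\hat t\in U)\ge e^{-Mj-o(M)}$. This eventually exceeds $\beta$, because
$\log(1/\beta)\ge(1+\delta)M\{j-o(1)\}$. If $j=0$, then $t_0=\bar p$ by Equation~\ref{eq:Jbounds}, so
we are in the second case and $\bar p\in U$. Under BCRD the mean of $\hat t$ tends to $\bar p$ and its
variance is $O(1/M)$, so $\Prob(\hat t\in U)\to1$. Either way the type II error at size $M$ exceeds
$\beta$, which contradicts the definition of $M$.

\medskip\noindent\emph{Part (ii), $\kappa>0$.} Let every subject have $p_i=p:=(1-\epsilon,\epsilon)$.
Since $\pv\ge2^{-K}$, the block design cannot reject unless $K\ge\log_2(1/\alpha)$. Hence
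$N_m\ge\log_2(1/\alpha)/c_m$.

Let $M$ be the least even integer above $(1+\delta)\log_2(1/\alpha)$. It suffices to show that, for
small $\epsilon$, eventually $\NCR\le M$. If not, Equation~\ref{eq:fail} applies infinitely often to
BCRD of size $M$, for which $K/M\to1$. A limit of the resulting tables satisfies
\[
I_+(t)\le\frac{\log2}{1+\delta}\qquad\text{and}\qquad D(t\|p)\le\frac{\log2}{\kappa}.
\]
Since $I_+(1,0)=\log2$, the first inequality gives $|t-(1,0)|\ge\delta'$, where $\delta'>0$ depends
only on $\delta$. Then $D(t\|p)\ge\frac{\delta'}2\log(1/\epsilon)-\log2$. This contradicts the second
inequality when $\epsilon$ is small.

\medskip\noindent\emph{Part (ii), $\kappa=0$.} Let half of the subjects be of a first kind, with
$p_i=(1-\epsilon,\epsilon)$, and half of a second kind, with $p_i=(1-\epsilon,1-\epsilon)$. Put $m/2$
of each kind in every block. With probability $2^{-K}(1-\epsilon)^N$, exactly the first kind is
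treated and all outcomes equal one, so that $\pv=1$. Hence
\[
N_m\ge\frac{\log(1/\beta)}{c_m\log2-\log(1-\epsilon)} .
\]

Let $M$ be the least even integer above $(1+\delta/2)\log_2(1/\beta)$. Again it suffices to show that,
for all small $\epsilon$, eventually $\NCR\le M$. Regard $P_F$ as a law $P^\epsilon$ on the eight
values of $(\text{kind},W,Y)$. If the claim fails for a given $\epsilon$, then Equation~\ref{eq:fail}
and compactness give a law $Q$ on these values with the following properties: the kind is uniform,
$(W,Y)\sim P_t$ for some $t$ with $t_T\le t_C$, and $D(Q\|P^\epsilon)\le(\log2)/(1+\delta/2)$.

Suppose this happens for a sequence $\epsilon\to0$. By the joint lower semicontinuity of $D$, there is
then such a law for $\epsilon=0$. Under $P^0$ every treated subject responds, so $t_T=1$ and hence
$t_C=1$. Under $P^0$ a control of the first kind never responds, so under $Q$ all controls are of the
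second kind. As the kind and $W$ are both uniform, the kind determines $W$ under $Q$. They are
independent under $P^0$, so $D(Q\|P^0)\ge\log2$, a contradiction. \qed

\begin{lemma}\label{lem:BCRD}
(a) If $Z\sim F$ and $Z'\sim F'$ are jointly distributed in $\Omega$, then
$\sup_t|J_F(t)-J_{F'}(t)|\le\E|Z-Z'|/\epsilon$. In particular $J_{F_N}\to J_F$ uniformly.

(b) Under BCRD, $\liminf_NN^{-1}\log\Prob(\hat t\in U)\ge-\inf_UJ_F$ for every relatively open set $U$
of tables.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:BCRD}.} (a) For $Q$ as in the definition of $J_F(t)$,
\[
D(Q\|P_F)=-H(W,Y\mid Z)-\E\log P_Z(W,Y),
\]
where both terms are computed under $Q$. Draw $Z'$ from its conditional law given $Z$, independently
of $(W,Y)$. Then $H(W,Y\mid Z')\ge H(W,Y\mid Z,Z')=H(W,Y\mid Z)$, and replacing $Z$ by $Z'$ changes
the second term by at most $\E|Z-Z'|/\epsilon$. This and symmetry prove the bound. Weak convergence on
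the compact set $\Omega$ provides couplings of $F_N$ and $F$ with $\E|Z-Z'|\to0$.

(b) This is the method of types. Split $\Omega$ into finitely many cells of diameter at most $\eta$
whose relative boundaries are $F$-null, and move each $p_i$ to a fixed point of its cell. The
probability of any data set changes by a factor of at most $e^{N\eta/\epsilon}$, and $J_F$ changes by
at most $\eta/\epsilon$. Since $\eta$ is arbitrary, we may assume that all $p_i$ lie in one finite
set.

Fix $t\in U$ and a law $Q$ as in the definition of $J_F(t)$. Choose counts
$n(z,w,y)=NQ(z,w,y)+o(N)$ that have $NF_N(\{z\})$ subjects of each kind $z$ and $N/2$ treated subjects
in all. This is done by rounding and then moving $o(N)$ subjects between the arms. By Stirling's
formula there are $\exp\{NH(W,Y\mid Z)+o(N)\}$ data sets with these counts. Every balanced allocation
has probability at least $2^{-N}$, so each of these data sets has probability at least
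$\exp\{N\E\log P_Z(W,Y)+o(N)\}$. Their collapsed table tends to $t$. Hence
$\Prob(\hat t\in U)\ge\exp\{-ND(Q\|P_F)+o(N)\}$. \qed

\subsection{Proof of the Finite-Sample Bounds}\label{app:finite}

\emph{Part (i).} Let $\bar s$ be the average of the tables $s_b$ of Lemma~\ref{lem:pvalue}. It has the
same coordinate sum as $\hat t$, and $\tau(\bar s)\ge\tau(\hat t)$. By convexity and monotonicity,
\[
-\log\pv\ge KI(\bar s)\ge KI_+(\bar s)\ge KI_+(\hat t).
\]

\noindent\emph{Part (ii).} Let $\mathcal A:=\{\pv>\alpha\}$, which we may assume has positive
probability, and use the notation of Lemma~\ref{lem:condition}. Put $t:=\E_Q\hat t$. By part (i),
$KI_+(\hat t)\le\log(1/\alpha)$ on $\mathcal A$, and so $KI_+(t)\le\log(1/\alpha)$ by Jensen's
inequality.

Let $\iota$ be uniform on $\{1,\ldots,N\}$ and independent of the data. Under $Q$ we have
$p_\iota\sim F_N$ and $(W_\iota,Y_\iota)\sim P_t$. Data processing, applied to the map
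$\iota\mapsto p_\iota$, gives
\[
NJ_{F_N}(t)\le\sum_iD(Q_i\|P_{p_i})=\sum_i\big\{\log2-h(\pi_i)+\Delta(Q_i,p_i)\big\}.
\]
Multiply by $c_m$. Since $c_m\le1$ and $\Delta\ge0$, Lemma~\ref{lem:condition} yields
$KJ_{F_N}(t)\le-\log\Prob(\mathcal A)$. \qed

\medskip
In the next lemma, for a law $\mu$ of $(W,Y)$ and a table $p$, we write
\[
\Delta(\mu,p):=-H_\mu(Y\mid W)-\E_\mu\log P_p(Y\mid W).
\]
This is a conditional relative entropy, so it is nonnegative. It is convex in $\mu$ because
conditional entropy is concave, and $\Delta(P_t,p)=D(t\|p)$.

\begin{lemma}\label{lem:condition}
Under a block design, let $\mathcal A$ be an event of positive probability determined by $(\W,\Y)$,
and let $Q$ be the law of $(\W,\Y)$ given $\mathcal A$. Let $Q_i$ be the law of $(W_i,Y_i)$ under $Q$
and $\pi_i:=Q(W_i=1)$. Then
\[
-\log\Prob(\mathcal A)\ge c_m\sum_i\{\log2-h(\pi_i)\}+\sum_i\Delta(Q_i,p_i).
\]
\end{lemma}

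\noindent{\bf Proof of Lemma~\ref{lem:condition}.} Every allocation of the design has probability
$2^{-K}$, so
\[
-\log\Prob(\mathcal A)=D(Q\|\Prob)
=K\log2-H_Q(\W)-H_Q(\Y\mid\W)-\sum_i\E_Q\log P_{p_i}(Y_i\mid W_i).
\]
The entropy $H_Q(\W)$ is at most the sum of the entropies of the allocations within blocks. Applying
Theorem~\ref{thm:entropy} in each block gives $H_Q(\W)\le c_m\sum_ih(\pi_i)$. Finally,
$H_Q(\Y\mid\W)\le\sum_iH_Q(Y_i\mid W_i)$. \qed

\begin{lemma}\label{lem:pvalue}
For every data set there are tables $s_1,\ldots,s_B$ such that $s_b$ has the same coordinate sum as
$\hat t_b$ for each $b$, and
\[
\sum_b\tau(s_b)\ge\sum_b\tau(\hat t_b),\qquad -\log\pv\ge\frac KB\sum_bI(s_b).
\]
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:pvalue}.} Let the data be $(\w,\y)$. Draw $\W'$ from the design
conditioned on $\W'^\top\y\ge\w^\top\y$, an event of probability $\pv$. Put $\pi_i:=\Prob(W'_i=1)$,
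and let $s_b$ be the expected table of block $b$ computed from $(\W',\y)$. The coordinate sum of a
block table depends only on $\y$, and $\w^\top\y=m\sum_b\tau(\hat t_b)$. This gives the first two
assertions.

Let $\iota$ be uniform on block $b$ and independent of $\W'$. Then $(W'_\iota,y_\iota)\sim P_{s_b}$.
Since $y_\iota$ is a function of $\iota$, the mutual information $I(s_b)$ is at most that between
$W'_\iota$ and $\iota$, which equals $m^{-1}\sum_{i\in b}\{\log2-h(\pi_i)\}$. Sum over $b$ and apply
Lemma~\ref{lem:condition} to the conditioning event, dropping the terms $\Delta\ge0$. As $c_mm=K/B$,
the last assertion follows. \qed

\subsection{Proof of the Entropy Inequality}\label{app:entropy}

Put $c:=c_{m,r}$ and $f:=r/m$. Define a continuous function on $[0,1]$ by $G_r(0):=0$ and
\[
G_r(x):=\frac xr\sum_{j=0}^{r-1}\log\frac{r/x-j}{r-j},\qquad0<x\le1 .
\]
We have $G_r(1)=0$ and $G_r(f)=m^{-1}\log\binom mr=c\,h(f)$. Hence both of the functions
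\[
\Psi_1(x):=c\,h(x)-G_r(x),\qquad\Psi_2(x):=c\,h(x)-G_{m-r}(1-x)
\]
vanish at $0$, $f$ and $1$. Apply Lemma~\ref{lem:reveal} to $A$ and to its complement, which has the
same entropy. This gives
\[
c\sum_ih(\pi_i)-H(A)\ge\sum_i\Psi_k(\pi_i),\qquad k=1,2 .
\]
It therefore suffices to find a convex combination of $\Psi_1$ and $\Psi_2$ that is nonnegative on
$[0,1]$.

Let $\phi_r(x):=-x(1-x)G_r''(x)$. Since $h''(x)=-1/\{x(1-x)\}$,
\[
x(1-x)\Psi_1''(x)=\phi_r(x)-c,\qquad x(1-x)\Psi_2''(x)=\phi_{m-r}(1-x)-c .
\]
By Lemma~\ref{lem:shape}, $\phi_r$ is nonincreasing. If $\phi_r(f)\ge c$, then $\Psi_1$ is convex on
$[0,f]$. Otherwise it is concave on $[f,1]$. In either case it vanishes at both ends of the interval,
and so $\Psi_1'(f)\ge0$. The same argument, with $m-r$ for $r$ and $1-x$ for $x$, gives
$\Psi_2'(f)\le0$. Choose $\lambda\in[0,1]$ so that $\Psi:=\lambda\Psi_1+(1-\lambda)\Psi_2$ has
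$\Psi'(f)=0$.

By Rolle's theorem $\Psi'$ also has a zero in $(0,f)$ and a zero in $(f,1)$. Hence $\Psi''$ has zeros
$\zeta_1,\zeta_2$ with $0<\zeta_1<f<\zeta_2<1$. By Lemma~\ref{lem:shape} the function
$x(1-x)\Psi''(x)$ is concave. It is therefore nonnegative on $[\zeta_1,\zeta_2]$ and nonpositive
elsewhere. On $[\zeta_1,\zeta_2]$ the function $\Psi$ is convex with $\Psi(f)=\Psi'(f)=0$, so it is
nonnegative. On each of $[0,\zeta_1]$ and $[\zeta_2,1]$ it is concave with nonnegative values at the
endpoints, so it is nonnegative there too. This proves Equation~\ref{eq:entropy}. The two cases of
equality are immediate. \qed

\begin{lemma}\label{lem:reveal}
Every random $r$-element set $A$ with inclusion probabilities $\pi_i$ satisfies
$H(A)\le\sum_iG_r(\pi_i)$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:reveal}.} Discard the indices with $\pi_i=0$. List the elements
of $A$ in uniformly random order as $\xi_1,\ldots,\xi_r$. By the chain rule,
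\[
H(A)+\log(r!)=H(\xi_1,\ldots,\xi_r)=\sum_{j=0}^{r-1}\sum_i\E[-X_{ij}\log X_{ij}],
\]
where $X_{ij}:=\Prob(\xi_{j+1}=i\mid\xi_1,\ldots,\xi_j)$. The variable $X_{ij}$ has mean $\pi_i/r$. It
is zero outside the event $i\notin\{\xi_1,\ldots,\xi_j\}$, which has probability $1-j\pi_i/r$.
Jensen's inequality, applied conditionally on that event, gives
\[
\E[-X_{ij}\log X_{ij}]\le\frac{\pi_i}r\log\frac{1-j\pi_i/r}{\pi_i/r}
=\frac{\pi_i}r\log\Big(\frac r{\pi_i}-j\Big).
\]
Now sum, and subtract $\log(r!)=\sum_i(\pi_i/r)\sum_{j=0}^{r-1}\log(r-j)$. \qed

\begin{lemma}\label{lem:shape}
For every $r\ge1$, the function $\phi_r$ is nonincreasing and concave on $(0,1)$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:shape}.} For $0\le u<1$, the second derivative of
$x\log(1/x-u)$ is $-1/\{x(1-ux)^2\}$. Taking $u=j/r$ and expanding in powers of $x$,
\[
\phi_r(x)=\frac1r\sum_{j=0}^{r-1}\frac{1-x}{(1-jx/r)^2}
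=1-\sum_{n\ge1}\frac{T_n(r)}{r^{n+1}}\,x^n,
\qquad
T_n(r):=nr\sum_{j=0}^{r-1}j^{n-1}-(n+1)\sum_{j=0}^{r-1}j^n,
\]
with $0^0=1$. We have $T_n(0)=0$ and
\[
T_n(r+1)-T_n(r)=n\sum_{j=0}^{r}j^{n-1}-r^n\ \ge\ n\int_0^ry^{n-1}\,dy-r^n=0 .
\]
Thus every $T_n(r)$ is nonnegative. So $1-\phi_r$ is a power series with nonnegative coefficients,
and it is nondecreasing and convex on $(0,1)$. \qed

\subsection{Proof of the Comparison with Other Designs}\label{app:all}

For a measurable map $V$ from $\Omega$ to tables, put
\[
I[V]:=\int I(V(p))\,dF(p),\qquad D[V]:=\int D(V(p)\|p)\,dF(p).
\]
Both functionals are convex, and they are uniformly continuous for the $L^1(F)$ distance. Let $\Reg$
be the closure of the set of pairs $(R,E)$ such that $I[V]\le R$ and $D[V]\le E$ for some $V$. By
approximation in $L^1(F)$, we get the same set if $V$ is required to be continuous. Two boundary cases
will be needed.
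\begin{itemize}
\item If $(0,E)\in\Reg$, then for each $\eta>0$ some continuous diagonal-valued $V$ has
$D[V]\le E+\eta$. Indeed, by Equation~\ref{eq:Ibounds}, a map with small $I[V]$ is close in $L^1(F)$
to its projection on the diagonal.
\item If $(R,0)\in\Reg$, then the identity map satisfies $I[\id]\le R$. Indeed, a map with small
$D[V]$ is close to the identity.
\end{itemize}
Since $I[\id]\ge I(\bar p)>0$, the origin is not in $\Reg$. The points $(I[\id],0)$ and
$(0,\log(1/\epsilon))$ are in $\Reg$.

By passing to subsequences, it is enough to prove the theorem when $\log(1/\alpha)/L$ converges to
some $\kappa\in[0,1]$. In part (ii) we have $\kappa=0$, and in part (iii) we have $\kappa>0$. Define
\[
\gamma:=\min\{g\ge0:(\kappa g,(1-\kappa)g)\in\Reg\}\in(0,\infty).
\]
By Equation~\ref{eq:crude}, the ratio of $L$ to any sample size is bounded. We may thus also assume
that each such ratio below converges.

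\medskip\noindent\emph{Upper bound on $N_m$.} Let $g:=\lim L/N_m$, and let $N$ be the largest
admissible size below $N_m$, so that $L/N\to g$. Take the tables $u_b$ of Lemma~\ref{lem:odds}, and
write $b(i)$ for the block of subject $i$. Couple a uniform index $\iota$ with $Z\sim F$ so that
$\E|p_\iota-Z|\to0$, and define $V(Z):=\E[u_{b(\iota)}\mid Z]$. Jensen's inequality and the Lipschitz
property of $D(t\|\cdot)$ give
\[
I[V]\le\frac{\log(1/\alpha)}K,\qquad D[V]\le\frac{\log(1/\beta)}N+o(1).
\]
Hence $(\kappa g/c_m,(1-\kappa)g)\in\Reg$. Increasing a coordinate keeps a point in $\Reg$, so
\begin{equation}\label{eq:upper}
\lim L/N_m\ge c_m\gamma\ \text{ in general},\qquad\lim L/N_m\ge\gamma\ \text{ if }\kappa=0 .
\end{equation}

\noindent\emph{Lower bound on $N_*$.} Suppose $g:=\lim L/N_*>\gamma$. At size $N=N_*$ we have
$N^{-1}\log(1/\alpha)\to\kappa g$ and $N^{-1}\log(1/\beta)\to(1-\kappa)g$. If $0<\kappa<1$, choose a
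continuous $V$ with $I[V]<\kappa g$ and $D[V]<(1-\kappa)g$. If $\kappa=0$, choose a continuous
diagonal-valued $V$ with $D[V]<g$. In both cases, parts (a) and (c) of Lemma~\ref{lem:converse} show
that the type II error eventually exceeds $\beta$. If $\kappa=1$, then $I[\id]\le\gamma<g$, and
part (a) with $V=\id$ shows that the type II error tends to one. Each case contradicts the definition
of $N_*$. Hence $\lim L/N_*\le\gamma$. With Equation~\ref{eq:upper}, this proves parts (i) and (ii).

\medskip\noindent\emph{Part (iii).} Let $m$ be finite and $\kappa>0$. The function
$\psi(x):=x-x^4/(8m^3)$ is increasing on $[0,1]$, and $\psi(x)<x$ for $x>0$. If $\kappa=1$, then
$V=\id$ satisfies $\psi(I[V])<\gamma$.

If $\kappa<1$, take continuous maps $V_k$ with $\limsup I[V_k]\le\kappa\gamma$ and
$\limsup D[V_k]\le(1-\kappa)\gamma$. Note that $0<\kappa\gamma\le I[\id]\le\log2$. The map
$V:=(1-\eta)V_k+\eta\,\id$ has $I[V]\le I[V_k]+\eta\log2$ and $D[V]\le(1-\eta)D[V_k]$. Taking $\eta$
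small and then $k$ large, we obtain
\[
\psi(I[V])<\kappa\gamma,\qquad D[V]<(1-\kappa)\gamma .
\]

Suppose now that $\lim L/N_m\ge\gamma$. With these maps $V$, the argument used for $N_*$ gives the
same contradiction, with Lemma~\ref{lem:converse}(b) in place of (a). Hence $\lim L/N_m<\gamma$. On
the other hand, $\lim L/N_\infty\ge\gamma$ by Equation~\ref{eq:upper}. \qed

\begin{lemma}\label{lem:odds}
Assume a common odds ratio as in Theorem~\ref{thm:all}, and Equation~\ref{eq:balance}. One can choose
$z_b\in\{p_i:i\in b\}$ so that $\sum_b\sum_{i\in b}|p_i-z_b|=o(N)$. If the CMHT has type II error
above $\beta$, then there are tables $u_1,\ldots,u_B$ with
\[
\frac1B\sum_bI(u_b)\le\frac{\log(1/\alpha)}K,\qquad
\frac1B\sum_bD(u_b\|z_b)\le\frac{\log(1/\beta)}N+o(1),
\]
where the $o(1)$ does not depend on $\alpha$ or $\beta$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:odds}.} Under a common odds ratio, $p_{T,i}$ is an increasing
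function of $p_{C,i}$, so $|p_i-p_j|\le2|v_i-v_j|$. Let $z_b$ belong to the member of block $b$ whose
$v$ is closest to $\bar v_b$. Then $|p_i-z_b|\le4|v_i-\bar v_b|$ for $i\in b$. The first assertion
follows from Equation~\ref{eq:balance} and the Cauchy--Schwarz inequality.

Let $Q$ be the law of the data given $\pv>\alpha$. With $s_b$ as in Lemma~\ref{lem:pvalue}, put
$\bar s_b:=\E_Qs_b$ and $\bar t_b:=\E_Q\hat t_b$. That lemma and Jensen's inequality give
\[
\frac1B\sum_bI(\bar s_b)\le\frac{\log(1/\alpha)}K .
\]
The average of the laws $Q_i$ over block $b$ is $P_{\bar t_b}$. By Lemma~\ref{lem:condition} and the
convexity of $\Delta$,
\[
\log(1/\beta)\ge\sum_i\Delta(Q_i,p_i)\ge\sum_b\sum_{i\in b}\Delta(Q_i,z_b)-o(N)
\ge m\sum_bD(\bar t_b\|z_b)-o(N).
\]
Thus the $\bar s_b$ satisfy the first required bound and the $\bar t_b$ satisfy the second.

The tables $\bar s_b$ and $\bar t_b$ have the same coordinate sum, and
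$\sum_b\tau(\bar s_b)\ge\sum_b\tau(\bar t_b)$. Every $z_b$ has log odds ratio $2\theta>0$, so
Equation~\ref{eq:odds} gives
\[
\sum_bD(\bar s_b\|z_b)-\sum_bD(\bar t_b\|z_b)\le\sum_bI(\bar s_b)-\sum_bI(\bar t_b).
\]
If the right side is nonpositive, take $u_b:=\bar s_b$ for all $b$. Otherwise take $u_b:=\bar t_b$ for
all $b$. \qed

\begin{lemma}\label{lem:converse}
Consider a competitor along a sequence $N\to\infty$, with levels $\alpha<1/2$ that may depend on $N$.
Let $V$ be continuous, and let $Q$ be the law of the data when every $p_i$ is replaced by $V(p_i)$.
\begin{enumerate}[(a)]
\item If $V$ is diagonal-valued, then $Q(\text{accept})\ge1/2$. If
$\liminf N^{-1}\log(1/\alpha)>I[V]$, then $Q(\text{accept})\to1$.
\item For a design with fixed block size $m$, under the assumptions of Lemma~\ref{lem:odds}, the
second statement of (a) holds with $\psi(I[V])=I[V]-I[V]^4/(8m^3)$ in place of $I[V]$.
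\item If $Q(\text{accept})\ge1/2$ for all large $N$, then the type II error is at least
$\exp\{-ND[V]-o(N)\}$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:converse}.} (a) If $V$ is diagonal-valued, then $Q$ belongs to
the null hypothesis. For the second statement, note that the null contains every deterministic outcome
vector. The test therefore has level $\alpha$ under any law $Q^0$ in which $\W$ follows the design and
$\Y$ is independent of $\W$. For every $x$,
\begin{equation}\label{eq:change}
Q(\text{reject})\le\alpha e^{Nx}+Q\{\log(Q/Q^0)>Nx\}.
\end{equation}

Under $Q^0$, let the $Y_i$ be independent, the mean of $Y_i$ being the average of the two coordinates
of $V(p_i)$. Under $Q$ and given $\W$, the variable $\log(Q/Q^0)$ is a sum of $N$ independent terms.
Their second moments are uniformly bounded, because $y\log^2y$ is bounded on $(0,1]$. The $i$th term
has conditional mean $I(V(p_i))+W_ie_i$, with uniformly bounded constants $e_i$. The eigenvalue
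condition gives $\E(\sum_iW_ie_i)^2=o(N^2)$. Hence $N^{-1}\log(Q/Q^0)\to I[V]$ in $Q$-probability, and
we apply Equation~\ref{eq:change} with $x$ slightly above $I[V]$.

(b) This time let $\Y$ have the same law under $Q^0$ as under $Q$. Then, under $Q$, $\log(Q/Q^0)$ is a
sum of independent terms, one for each block, with uniformly bounded second moments. Let $\Y_b$ be the
outcomes of block $b$. The mean of the $b$th term is the mutual information between $\Y_b$ and the
allocation, namely
\[
\sum_{i\in b}I(V(p_i))-\Big\{\sum_{i\in b}H_Q(Y_i)-H_Q(\Y_b)\Big\}.
\]

Fix two members $i\ne j$ of the block and write $a_i:=\tau(V(p_i))$. The quantity in braces is at
least the mutual information of $Y_i$ and $Y_j$. By Pinsker's inequality this is at least
\[
2\,\mathrm{Cov}_Q(Y_i,Y_j)^2=\frac{2a_i^2a_j^2}{(m-1)^2},
\]
where we used $\E[W_iW_j]=-1/(m-1)$. By the first assertion of Lemma~\ref{lem:odds} and the uniform
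continuity of $V$, the average of $a_i^2a_j^2$ over the blocks tends to $\int\tau(V)^4dF$. This limit
is at least $(I[V]/2)^4$, by Equation~\ref{eq:Ibounds} and Jensen's inequality. Hence the mean of
$N^{-1}\log(Q/Q^0)$ is at most $\psi(I[V])+o(1)$, and its variance tends to zero. Now apply
Equation~\ref{eq:change}.

(c) The argument of (a), with the true law $\Prob$ in place of $Q^0$, shows that
$N^{-1}\log(Q/\Prob)\to D[V]$ in $Q$-probability. For every $x>D[V]$,
\[
\Prob(\text{accept})\ge e^{-Nx}\big[Q(\text{accept})-Q\{\log(Q/\Prob)>Nx\}\big]
\ge e^{-Nx}\big\{\tfrac12-o(1)\big\}.
\]
Letting $x$ decrease to $D[V]$ completes the proof. \qed

\end{document}
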